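# How Many Successive Unobservable Data Attacks Can Matrix Decomposition Identify? Limits on Planar Power Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—**Gao *et al.* identify successive unobservable attacks on phasor measurement unit (PMU) data by a convex matrix decomposition. We study how many attacked buses that program can tolerate and still recover the column space of the true data. We assume complete noiseless measurements and a bounded-degree network whose lines are all metered, have no shunts, and have comparable impedances of order $z\le1$. Let $N$ be the reciprocal of the column-incoherence bound, so that $N=\Theta(n/r)$ for well-spread rank-$r$ data on $n$ buses. On every planar network, some attack on $O(\sqrt N+z^2N)$ buses of some such data set defeats the program for all regularization parameters. Outlier Pursuit, which ignores the topology, tolerates $\Omega(N)$ buses on the same data. On the square grid with equal impedance magnitudes and a PMU at every bus, we determine the breakdown point up to constant factors. For $z^2\le1/N$ and $2\le r\le N$, it is $\Theta(\sqrt{N/\log r})$.

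**Index Terms—**cyber data attacks, matrix decomposition, breakdown point, planar networks, torsional rigidity.

## I. Introduction

An intruder who knows a power network can alter measurements so that they remain consistent with a false state [2]. Such an attack is invisible at any single instant. Gao *et al.* [1] showed that it can be exposed over time, because PMU data have low rank. Their Method 1 splits the data into a low-rank matrix and a column-sparse matrix transformed by the network.

For $n$ buses and rank $r$, the guarantee in [1] reaches $\Theta(n/r)$ attacked buses on a dense network. On a network of bounded degree, its coherence condition allows only $O(1)$. One might expect a better analysis to restore the order $n/r$. Outlier Pursuit [3] attains that order without using the network, and the experiments in [1] favor Method 1 over Outlier Pursuit.

We show that no such analysis exists for planar networks with small impedances. Method 1 charges an attack according to the number of buses it alters. If the attack varies slowly over a region, it changes the line currents very little, and the program prefers to place it in the low-rank component.

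Within the model of Section II, we obtain three results.

1. We prove a square-root barrier on every planar network with small impedances. It extends to all methods if only the incoherence parameter $\epsilon$ of [1] is bounded.
2. We prove a recovery guarantee that matches the barrier on the square grid when the rank is bounded.
3. We find the exact order of the breakdown point on that grid as the rank and the impedance vary. A second construction shows that the logarithmic loss in the guarantee is necessary.

Section II gives the model and related work. Section III treats general and planar networks, and Section IV treats the grid. Section V concludes. The lemmas are proved in the Appendix.

## II. Problem Formulation and Related Work

### A. Network and measurements

The network is a connected simple graph with $n$ buses and maximum degree at most $\Delta$. There are $p$ channels. Each line current is measured at one or both ends, and at least one bus voltage is measured. As in the analytical example of [1], shunt admittances are zero. The complex line impedances satisfy
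$$z/\beta\le|Z^{ij}|\le z\le1 .$$

The measurement matrix $\bar W\in\mathbb C^{p\times n}$ has a row $e_j^T$ for each voltage channel and a row $(e_i-e_j)^T/Z^{ij}$ for each current channel. Normalizing its columns gives $W$. Multiplying a channel by a unit complex number changes none of the norms or column spaces below, so we take $W$ to be real.

We write $A_j$ for column $j$ of $A$, and $A_I$ for the columns in $I$. The norms $\|A\|$, $\|A\|_F$ and $\|A\|_*$ are spectral, Frobenius and nuclear. The sum and the maximum of the column norms are $\|A\|_{1,2}$ and $\|A\|_{\infty,2}$. Positive constants $c,K$ depend only on $\Delta,\beta$ and may change between occurrences.

Each bus appears in at most $d=2\Delta+1$ channels. Put $\kappa=\sqrt{2\Delta\beta^2+1}$ and $w_j=\|\bar W_j\|/\min_i\|\bar W_i\|\in[1,\kappa]$. With $\phi_j=f_j/w_j$,
$$\|Wf\|^2=\sum_{\text{lines }ij}a_{ij}|\phi_i-\phi_j|^2+\sum_j a_j|\phi_j|^2. \tag{1}$$
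Here $\kappa^{-2}\le a_{ij}\le2\beta^2$. We have $z^2/\kappa^2\le a_j\le z^2$ if the voltage of bus $j$ is measured, and $a_j=0$ otherwise. Thus $G=W^TW$ is positive definite, with unit diagonal and nonpositive off-diagonal entries.

### B. Attacks and the breakdown point

The operator observes $M=\bar L+\bar CW^T\in\mathbb C^{t\times p}$. The true data are $\bar L=XW^T$, with compact singular value decomposition (SVD) $\bar U\bar\Sigma\bar V^\dagger$ and column space $\mathcal U$. Let $P$ be the orthogonal projection onto $\mathcal U$, and $P^\perp$ its complement. For $\lambda>0$, Method 1 solves
$$\min_{L,C}\ \|L\|_*+\lambda\|C\|_{1,2}\quad\text{s.t.}\quad L+CW^T=M. \tag{2}$$

We call $(\bar L,\bar C)$ an *$(N,r,k)$-instance* if $1\le\operatorname{rank}\bar L\le r$, the matrix $\bar C$ has at most $k$ nonzero columns, no nonzero column of $\bar CW^T$ lies in $\mathcal U$, and
$$\|\bar V^\dagger\|_{\infty,2}^2\le1/N. \tag{3}$$
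These are the data assumptions of [1], where $1/N$ is written $\rho r/p$. Throughout, $t>r$, the integer $N$ exceeds a sufficiently large constant, and $rN/n$ is below a sufficiently small constant. A large constant $\rho$ gives $N=\Theta(n/r)$.

Method 1 *succeeds* if every optimal $L$ has column space $\mathcal U$, and *fails* if none does. Success suffices for identification, since the attacked channels are the nonzero columns of $P^\perp M$. We do not require the optimal $C$ to have the correct support.

The *breakdown point* $k^*$ is the largest $k$ for which some $\lambda$ succeeds on all $(N,r,k)$-instances.

### C. Connections to existing work

Theorem 1 of [1] uses $\mu=\max_{i\ne j}|G_{ij}|$ and $\epsilon=\|\bar V^\dagger W\|_{\infty,2}$. It requires $k\mu<1$ and $k=O(\epsilon^{-2})$. In our setting $\mu\ge\kappa^{-2}$, so it covers fewer than $\kappa^2$ buses. We know of no later guarantee for (2) that goes further on these networks.

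Zhang *et al.* [4] bypass (2) with attacks computed from a perfect prediction of the measurements; see also [5]. They do not determine how the tolerable attack size scales. Rambhatla *et al.* [6] analyze a dictionary acting on the other side of the column-sparse factor, where it does not couple different columns.

Program (2) is also a multivariate square-root Lasso [7], with $\bar L$ in the role of the noise. The quantity $T$ below is related to the compatibility constant, which Bellec [8] and van de Geer [9] use in lower bounds for the Lasso. The large-$\lambda$ half of Lemma 4 is a version of Bellec's large-signal argument.

We borrow several other tools. Oracle problems come from [1], [3], and bounding a support size in terms of itself is familiar from Lasso analysis [10]. Lemma 2 combines circle-packing test functions [11] with the smallest-disk argument of [12]. Lemma 1(c) is a discrete Kato inequality. The scalar case of Lemma 8 is the divisible sandpile [13].

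## III. Attack Identification on General and Planar Networks

### A. Limits and guarantees

Define
$$T(k,m)=\max\left\{\frac{\|f_I\|_1^2}{\|Wf\|^2}:\ |I|\le k,\ 1\le|\operatorname{supp}f|\le m\right\},\qquad T_k=T(k,k).$$
The number $T_k$ is the largest discrete torsional rigidity of a set of $k$ buses. Put $c_0=1/(4(\Delta+1)^3)$.

**Theorem 1.** *Suppose $k\le c_0n$ and $T_k>\kappa^2N$. There is a real $(N,r,k)$-instance of rank $r$ on which Method 1 fails for every $\lambda>0$. On every planar network, this holds for some*
$$k\le K(\sqrt N+z^2N).$$

One instance serves for all $\lambda$, so tuning $\lambda$ on the data does not help.

**Theorem 2.** *There is a constant $c_1>0$ with the following property. Let $k\ge1$ and $m=\min\{30\kappa k\sqrt r,\,N\}$. If $k\le c_1N$ and $T(k,m)\le c_1N$, then Method 1 with $\lambda=24\sqrt{d/N}$ succeeds on every $(N,r,k)$-instance.*

For bounded rank, $T_k$ therefore decides the outcome on every network of Section II, up to constant factors in $k$ and $N$.

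The next result concerns arbitrary methods. It replaces (3) by a bound on $\epsilon$, the only incoherence parameter of the data in Theorem 1 of [1].

**Theorem 3.** *Replace (3) by $\epsilon\le N^{-1/2}$.*

*(a) If $T_k\ge N$ and $(1+\kappa)k\le c_0n$, some $M$ arises both from attack-free data of rank $r+1$ and from data of rank $r$ with a nonzero attack on at most $(1+\kappa)k$ buses. On a planar network, $O(\sqrt N+z^2N)$ buses suffice.*

*(b) If $T_{2k}<N$ and at most $k$ buses are attacked, then $M$ determines $\mathcal U$.*

### B. Discussion of the bounds

*Comparison with Outlier Pursuit.* Theorem 1 of [3] concerns real data. It states that Outlier Pursuit, suitably tuned, recovers the column space if the number of corrupted columns times $\|V_0^T\|_{\infty,2}^2$ is at most $9/121$. Here $V_0$ holds the right singular vectors of the uncorrupted columns. An attack on $k$ buses corrupts at most $dk$ channels, and (3) gives $\|V_0^T\|_{\infty,2}^2\le1/(N-dk)$. Outlier Pursuit thus tolerates $k\le9N/(130d)$. By Theorem 1, Method 1 is worse on every planar network by a factor of at least
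$$c\min\{\sqrt N,\ z^{-2}\}.$$
This is a worst-case comparison with unoptimized constants. It does not contradict the experiments in [1].

*The role of $z$.* The parameter $z$ is the weight of a voltage channel relative to a current channel, and it is typically small in per-unit data. The square-root term dominates when $N\le z^{-4}$. Beyond that range the bound is linear in $N$, with the factor $z^2$. Rescaling the channels changes $z$, but it also changes the matrix to which (3) refers.

*Other topologies.* On a path, (1) gives $\|f\|_\infty\le K\sqrt k\,\|Wf\|$ for vectors supported on $k<n$ buses, so $T_k\le Kk^3$. A tent function attains this order when $zk=O(1)$. Hence $k^*=\Theta(N^{1/3})$ for bounded $r$ and $z\le N^{-1/3}$. If instead $\|Wf\|\ge c\|f\|$ for all vectors supported on at most $N$ buses, as on an expander, Theorem 2 gives $k^*=\Omega(N)$.

### C. Proof outline of Theorems 1 and 2

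**Lemma 1.**

*(a) $\|W\|^2\le2$, and $\|W_j\|_1\le\sqrt d$ for all $j$.*

*(b) If $f_j=\|F_j\|$ for a matrix $F$, then $\|Wf\|\le\|FW^T\|_F$. If $f\ge0$ and $\theta\ge0$, then $\|W(f-\theta w)_+\|\le\|Wf\|$.*

*(c) Suppose $(Gh)_j$ is a nonpositive multiple of $h_j$ whenever $j\notin I$ and $h_j\ne0$. Then $\|(Gh)_{I^c}\|_1\le\kappa\|(Gh)_I\|_1$.*

*(d) If $f,\varphi\ge0$ and $G\varphi\le Gf$ on $\operatorname{supp}\varphi$, then $\varphi\le f$.*

Planarity enters only through the next estimate.

**Lemma 2.** *On a planar network, $T_k\ge c\min\{k^2,k/z^2\}$ for $1\le k\le n$.*

We also need incoherent data located away from a given set of buses.

**Lemma 3.** *Let $O$ be a set of at most $c_0n$ buses, and let $s\nu\le c_0n$. There are disjoint sets $S_1,\dots,S_s$ of $\nu$ buses each with the following properties.*

*(a) Each selected bus $j$ has a neighbor $j'$ with $w_j\le w_{j'}$. The pairs $\{j,j'\}$ are disjoint and avoid $O$.*

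*(b) The matrix $\Omega$ with rows $\nu^{-1/2}(W\mathbf 1_{S_a})^T$ has orthonormal rows. Both $\|\Omega\|_{\infty,2}$ and $\|\Omega W\|_{\infty,2}$ are at most $\nu^{-1/2}$.*

*(c) $\Omega W_j=0$ for every bus $j$ within distance one of $O$.*

**Lemma 4.** *Let $k\le c_0n$ and $\lambda_1>T_k^{-1/2}$. There is a real $(N,r,k)$-instance of rank $r$ on which Method 1 fails for all $\lambda<1/(\kappa\sqrt N)$ and all $\lambda\ge\lambda_1$.*

Theorem 1 follows from Lemma 4 with $\lambda_1=1/(\kappa\sqrt N)$, together with Lemma 2.

For Theorem 2, let $I$ be the support of $\bar C$. The oracle problem of [1] confines $C$ to $I$. Ours lets the support spread and limits only its size. With $m'=\lfloor\min\{30\kappa k\sqrt r,\,N/(128d)\}\rfloor$, consider
$$\min\ \|L\|_*+\lambda\|C\|_{1,2}\quad\text{s.t.}\quad L+CW^T=M,\quad PL=L,\quad|I\cup\operatorname{supp}C|\le m'. \tag{4}$$
The feasible set is closed and contains $(\bar L,\bar C)$, so a minimizer $(L',C')$ exists. Let $J(A)$ denote the channels involving a bus of $A$.

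**Lemma 5.** *Under the hypotheses of Theorem 2, $L'$ has column space $\mathcal U$. Write its compact SVD as $U'\Sigma R$. Put $Q=U'R$, $A'=I\cup\{j:\|QW_j\|>\lambda/2\}$ and $J=J(A')$. Then:*

*(a) $\operatorname{supp}C'\subseteq A'$ and $|A'|\le m'/2$.*

*(b) For each $j$, some subgradient $H_j$ of the Euclidean norm at $C'_j$ satisfies $QW_j=\lambda PH_j$, with $H_j\in\mathcal U$ if $j\notin I$.*

*(c) $\|R_J\|\le1/2$, and $\|R_i\|^2\le2/N$ for $i\notin J$.*

**Lemma 6.** *Under the same hypotheses, $(L',C')$ solves (2), and every solution of (2) has column space $\mathcal U$.*

Theorem 2 follows from Lemma 6. Theorem 3 is proved in Appendix K.

## IV. Attack Identification on the Square Grid

Consider the $\sqrt n\times\sqrt n$ grid with $|Z^{ij}|=z$ on every line. A PMU at each bus measures the voltage and all incident currents.

**Theorem 4.** *Let $\tilde r=\min\{r,\ N,\ 1/(z^4N)\}$. On this grid, with absolute implied constants,*
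$$k^*=\Theta\left(z^2N+\sqrt{\frac{N}{\log(2+\tilde r)}}\right).$$

In particular, if $N=\Theta(n/r)$, $z^2\le1/N$ and $2\le r\le N$, then $k^*=\Theta(\sqrt{n/(r\log r)})$.

The guarantee rests on the following estimate.

**Lemma 7.** *On the grid, for $k\le m\le n/2$,*
$$T(k,m)\le K\min\left\{\frac{k}{z^2},\ k^2\log\left(2+\frac{\min\{m,z^{-2}\}}k\right)\right\}.$$

To show that the logarithm is necessary, we use modes with widely separated singular values. Each mode makes a further ring of clean buses enter the support of $C$. At those buses, the penalty has no first-order cost in directions orthogonal to $\mathcal U$. The attack can then be smoothed over all the rings and moved into $L$. The next two lemmas construct the rings.

**Lemma 8.** *On any network, let $|I|=k$, $b>0$ and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_s)\succ0$. Let $F\in\mathbb R^{s\times n}$, with rows $f_a^T$, minimize*
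$$\sum_{a=1}^s\sigma_a\left(\tfrac12\|Wf_a\|^2-b\mathbf 1_I^Tf_a\right)+\sum_{j\notin I}\|\Sigma F_j\|. \tag{5}$$
*Then $F\ge0$, and:*

*(a) $(FG)_j=b\mathbf 1$ for $j\in I$. For $j\notin I$, the vector $-(FG)_j$ is a subgradient of the Euclidean norm at $\Sigma F_j$.*

*(b) With $m=k+\kappa ksb$, we have $|I\cup\operatorname{supp}F|\le m$ and $\|Wf_a\|^2\le b^2T(k,m)$.*

Identify buses with points $x\in\mathbb Z^2$, with the origin at a central bus.

**Lemma 9.** *Let $s$ be sufficiently large, $b=s^{-3/4}$ and $\gamma=s^{1/15}$. Let $\ell\ge s$ be an integer with $z^2\gamma\ell^2\le1$ and $\gamma\ell^2\le n/16$. Put*
$$I=\{x:|x|<2\ell\},\qquad B=\{x:|x|^2+\ell^2<\gamma\ell^2\}.$$
*For a suitable $\Sigma$, the minimizer of (5) has $F_j\ne0$ for all $j\in B$.*

**Lemma 10.** *If $\tilde r$ exceeds an absolute constant, there is $k\le K\sqrt{N/\log\tilde r}$ such that, for each $\lambda>0$, Method 1 fails on some $(N,r,k)$-instance on the grid.*

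*Proof of Theorem 4.* The upper bound follows from Theorem 1 for bounded $\tilde r$, and from Lemma 10 otherwise.

For the lower bound, apply Theorem 2 and Lemma 7 with a small constant $c$. The first estimate in Lemma 7 allows $k=\lfloor cz^2N\rfloor$. Next take $k=\lfloor c\sqrt{N/\log(2+\tilde r)}\rfloor$, which is positive for large $N$. With $m$ as in Theorem 2,
$$\frac{\min\{m,z^{-2}\}}k\le\min\left\{30\kappa\sqrt r,\ N,\ \frac2c\sqrt{\frac{\log(2+\tilde r)}{z^4N}}\right\}\le\frac Kc(2+\tilde r).$$
The second estimate gives $T(k,m)\le Kc^2\log(1/c)N\le c_1N$. ∎

## V. Conclusion

On the square grid with small impedances, the column-space guarantee of [1] can be raised from a constant number of buses to order $\sqrt{n/(r\log r)}$ in the range stated after Theorem 4, and no further. On no planar network in our model does Method 1 tolerate more than $O(\sqrt N+z^2N)$ buses. The analysis does not cover shunts, noise or missing data. The exact dependence on the rank for other topologies remains open.

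## Appendix

We use the real inner product $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^\dagger B)$.

### A. Proof of Lemma 1

(a) Each row of $W$ has at most two nonzero entries. Each column has unit norm and at most $d$ nonzero entries. Apply the Cauchy–Schwarz inequality.

(b) For the first claim, sum (1) over the rows of $F$ and use the reverse triangle inequality. For the second, the map $\phi\mapsto(\phi-\theta)_+$ increases no term of (1).

(c) Put $\zeta_j=h_j/|h_j|$ if $h_j\ne0$. Otherwise put $\zeta_j=-(Gh)_j/|(Gh)_j|$, with $0/0=0$. Then $\zeta_j$ is a subgradient of $|\cdot|$ at $\phi_j=h_j/w_j$. Polarizing (1) and using monotonicity of subgradients,
$$\sum_jw_j\langle\zeta_j,(Gh)_j\rangle=\sum_{ij}a_{ij}\langle\zeta_i-\zeta_j,\phi_i-\phi_j\rangle+\sum_ja_j|\phi_j|\ge0.$$
The $j$th term on the left equals $-w_j|(Gh)_j|$ for $j\notin I$, and is at most $w_j|(Gh)_j|$ for $j\in I$.

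(d) Let $y=(\varphi-f)_+$. The off-diagonal signs of $G$ give $y^TGy\le y^TG(\varphi-f)\le0$. Hence $y=0$. ∎

### B. Proof of Lemma 2

Since $T_k\ge1$, we may assume $k\ge18$. Put $q=\lfloor k/9\rfloor$. By Koebe's circle-packing theorem, the buses can be represented by disks with disjoint interiors, such that adjacent buses have tangent disks. Let their centers and radii be $x_j$ and $\varrho_j$.

Take a smallest closed disk $D(o,\varrho)$ containing at least $q$ centers. The disk $D(o,2\varrho)$ is covered by nine squares of side $4\varrho/3$. Each square lies in a disk of radius less than $\varrho$. Hence $D(o,2\varrho)$ contains fewer than $9q\le k$ centers.

Let $\Phi(x)=\min\{1,(2-|x-o|/\varrho)_+\}$. Its oscillation on disk $j$ is at most $2\varrho_j'/\varrho$, where $\varrho_j'=\min\{\varrho_j,\varrho/2\}$. The oscillation vanishes unless disk $j$ meets $D(o,2\varrho)$. In that case, disk $j$ contains a disk of radius $\varrho_j'$ lying in $D(o,3\varrho)$. Comparing areas shows that the squared oscillations sum to at most $36$. Adjacent disks touch, so
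$$\sum_{\text{lines }ij}|\Phi(x_i)-\Phi(x_j)|^2\le72\Delta.$$
The vector $f_j=w_j\Phi(x_j)$ has at most $k$ nonzero entries. It satisfies $\|f\|_1\ge q$ and, by (1), $\|Wf\|^2\le144\beta^2\Delta+z^2k$. ∎

### C. Proof of Lemma 3

Choose $s\nu$ lines successively. At each step, take a bus at distance at least four from $O$ and from all earlier endpoints, and take any line at that bus. This is possible because at most $3c_0n(\Delta+1)^3<n$ buses are excluded.

From each line select an endpoint with the smaller $w_j$, and divide the selected buses into $s$ groups of size $\nu$. This gives (a).

The selected buses are at distance at least three from each other and from $O$. Each channel therefore involves at most one of them, and each bus is within distance one of at most one of them. The entries of $W$ and $G$ have modulus at most one, so (b) and (c) follow. ∎

### D. Proof of Lemma 4

By Lemma 1(b), some $f\ge0$ with at most $k$ nonzero entries satisfies $\|f\|_1=\sqrt{T_k}\|Wf\|>0$. Apply Lemma 3 with $O=\operatorname{supp}f$, $s=r$ and $\nu=N$. Take real orthonormal vectors $u_0,\dots,u_r$, and set
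$$\bar L=[u_1\cdots u_r]\,\Omega=XW^T,\qquad\bar C=\alpha u_0f^T,\qquad\alpha>0.$$
Here $X_j=u_a/\sqrt N$ for $j\in S_a$, and the other columns of $X$ vanish. This is an $(N,r,k)$-instance. Suppose a solution $(L,C)$ of (2) has column space $\mathcal U$.

*Case 1: $\lambda\ge\lambda_1$.* Since $W$ is injective, $u_0^TC=\alpha f^T$. The objective is therefore at least $\alpha\lambda_1\sqrt{T_k}\|Wf\|$. The feasible pair $(M,0)$ has objective at most $r+\alpha\|Wf\|$. This is a contradiction for a sufficiently large $\alpha$ independent of $\lambda$.

*Case 2: $\lambda<1/(\kappa\sqrt N)$.* Put $H=X+\bar C-C$. Then $L=HW^T$, so the columns of $H$ lie in $\mathcal U$. For $j\in S_a$, let $i$ be a channel on the line $jj'$. We have $|W_{ij}|\ge1/\kappa$ and
$$L_i=W_{ij}\big(H_j-(w_j/w_{j'})H_{j'}\big).$$
Since $w_j\le w_{j'}$,
$$\|C_j\|+\|C_{j'}\|=\|X_j-H_j\|+\|H_{j'}\|\ge\|X_j\|-\langle u_a/W_{ij},L_i\rangle.$$
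At every remaining bus $l$, we have $X_l=0$ and $H_l\perp\bar C_l$, so $\|C_l\|\ge\|\bar C_l\|$.

Form the matrix with columns $u_a/W_{ij}$ in the chosen channels and zeros elsewhere. Each $u_a$ occurs $N$ times, so its spectral norm is at most $\kappa\sqrt N$. Summing over the buses gives
$$\|L\|_*+\lambda\|C\|_{1,2}\ge\lambda\|X+\bar C\|_{1,2}+(1-\lambda\kappa\sqrt N)\|L\|_*.$$
The pair $(0,X+\bar C)$ is feasible, so $L=0$. This is again a contradiction. ∎

### E. Proof of Lemma 5

Write $T=T(k,m)$. We take $c_1$ small enough that $\lambda\sqrt T\le1/4$.

*Step 1: the column space.* Let $A=I\cup\operatorname{supp}C'$. The matrices $L'$ and $\bar L$ agree outside $J(A)$, and $|J(A)|\le N/128$. By (3), for every $x$,
$$\|x^\dagger L'\|^2\ge\big(1-|J(A)|/N\big)\|x^\dagger\bar L\|^2\ge\tfrac12\|x^\dagger\bar L\|^2. \tag{6}$$
Together with $PL'=L'$, this shows that the column space is $\mathcal U$. Write
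$$R=E+\Xi W^T,\qquad E=\Sigma^{-1}U'^\dagger\bar L,\qquad\Xi=\Sigma^{-1}U'^\dagger(\bar C-C').$$
Inequality (6) gives $\|E\|^2\le2$. Since $E=E\bar V\bar V^\dagger$, we obtain
$$\|E_i\|^2\le2/N,\qquad\|EW_j\|\le\sqrt{2d/N}\le\lambda/6. \tag{7}$$

*Step 2: stationarity on $A$.* On matrices with columns in $\mathcal U$, the nuclear norm is differentiable at $L'$, with gradient $Q$. For $j\in A$ and $y\in\mathcal U$, the pair $(L'+yW_j^T,\ C'-ye_j^T)$ is feasible in (4). Optimality at $y=0$ gives (b) for $j\in A$.

Since $W$ is injective, $P^\perp C'=P^\perp\bar C$. For $j\in A\setminus I$, it follows that $QW_j=\lambda C'_j/\|C'_j\|$. Hence $A\subseteq A'$.

*Step 3: splitting $\Xi$.* Let $v_a^T$, $h_a^T$ and $g_a^T$ be the $a$th rows of $E$, $\Xi$ and $RW$. Then $g_a=W^Tv_a+Gh_a$. Let $\Theta_a$ be diagonal, with entries $\lambda\Sigma_{aa}/\|C'_j\|$ on $A\setminus I$ and zeros elsewhere. Step 2 gives $g_a=-\Theta_ah_a$ on $A\setminus I$.

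Therefore $h_a=h_a'+h_a''$, where the two parts are supported on $A$ and solve
$$(G+\Theta_a)h_a'=-W^Tv_a,\qquad(G+\Theta_a)h_a''=g_a\mathbf 1_I\qquad\text{on }A.$$
The last product is entrywise. Let $\Xi'$ and $\Xi''$ have these vectors as rows.

Pairing the first equation with $h'_a$ gives $\|Wh_a'\|\le\|(v_a)_{J(A)}\|$. Hence
$$\|\Xi'W^T\|_F^2\le2dm'/N. \tag{8}$$
Pair the second equation with $h''_a$ and sum over $a$. Since $\|RW_j\|\le\lambda$ on $I$, Lemma 1(b) gives
$$\|\Xi''W^T\|_F^2\le\lambda\|\Xi''_I\|_{1,2}\le\lambda\sqrt T\,\|\Xi''W^T\|_F. \tag{9}$$
Finally, Lemma 1(c) applies to each $h''_a$, so
$$\sum_{j\notin I}\|(\Xi''G)_j\|\le\kappa\sum_a\|(g_a)_I\|_1\le\kappa k\sqrt r\,\lambda. \tag{10}$$

*Step 4: the size of $A'$.* We have $RW=EW+\Xi'G+\Xi''G$. By (7), each $j\in A'\setminus I$ satisfies $\|(\Xi'G)_j\|>\lambda/6$ or $\|(\Xi''G)_j\|>\lambda/6$.

By (8) and $\|W\|^2\le2$, the first alternative holds for at most $m'/4$ buses. By (9) and (10), the second holds for at most $\min\{72T,\,6\kappa k\sqrt r\}$ buses outside $I$. Thus
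$$|A'|\le m'/4+\min\{73c_1N,\ 7\kappa k\sqrt r\}\le m'/2$$
for small $c_1$. This proves (a).

The size constraint in (4) is therefore slack. The variation in Step 2 is feasible for every $j$, which proves (b).

Outside $J$ we have $R_i=E_i$. By (7)–(9), $\|R_J\|\le2\sqrt{2dm'/N}+\lambda\sqrt T\le1/2$. This proves (c). ∎

### F. Proof of Lemma 6

Every feasible pair in (2) has the form $(L'+DW^T,\ C'-D)$. Put
$$Y=P^\perp DW^T,\qquad f_j=\|P^\perp D_j\|,\qquad S=\sum_{j\notin A'}f_j.$$
The subgradient inequality for the nuclear norm gives
$$\|L'+DW^T\|_*-\|L'\|_*\ge\langle QW,D\rangle+\|Y-YR^\dagger R\|_*.$$
A channel outside $J$ involves only buses outside $A'$. By Lemmas 5(c) and 1,
$$\|Y-YR^\dagger R\|_*\ge\|Y\|_F-\|YR^\dagger\|_F\ge\tfrac12\|Y\|_F-\sqrt{2/N}\sum_{i\notin J}\|Y_i\|\ge\tfrac12\|Wf\|-\tfrac\lambda6S.$$
For the penalty, use Lemma 5(b) on $A'$. Outside $A'$, use $C'_j=0$ and $\|QW_j\|\le\lambda/2$. This gives
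$$\lambda\|C'-D\|_{1,2}-\lambda\|C'\|_{1,2}\ge-\langle QW,D\rangle-\lambda\|f_I\|_1+\tfrac\lambda2\sum_{j\notin A'}\|D_j\|.$$

Let $\theta=S/(3\kappa k)$. The vector $(f-\theta w)_+$ has at most $|A'|+3\kappa k\le m$ nonzero entries. Lemma 1(b) then yields
$$\|f_I\|_1\le\sqrt T\,\|Wf\|+S/3.$$
Combining these inequalities, the objective increases by at least
$$\tfrac14\|Wf\|+\tfrac\lambda2\sum_{j\notin A'}(\|D_j\|-f_j)\ge0.$$

Hence $(L',C')$ is optimal. Every solution has $f=0$ and $D_j=0$ outside $A'$. Its low-rank part thus has columns in $\mathcal U$ and agrees with $\bar L$ outside $J$. As in (6), its column space is all of $\mathcal U$. ∎

### G. Proof of Lemma 7

Let $f\ge0$ have at most $m$ nonzero entries, with $\|Wf\|=1$, and put $\phi_j=f_j/w_j$. By (1), $z^2\|\phi\|^2\le K$. The Cauchy–Schwarz inequality gives the first bound.

For the second, we use the edge-isoperimetric inequality [14]: a set of $q\le n/2$ grid vertices has at least $\sqrt q$ boundary edges. Let $\theta_i$ be the $2^i$th largest entry of $\phi$, or zero if $2^i>m$.

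Clip $\phi$ to $[\theta_{i+1},\theta_i]$. Each superlevel set at an intermediate level has between $2^i$ and $m$ vertices. The absolute edge differences of the clipped function therefore sum to at least $2^{i/2}(\theta_i-\theta_{i+1})$. At most $8\cdot2^i$ of them are nonzero, so their squares sum to at least $(\theta_i-\theta_{i+1})^2/8$. Summing over $i$ and using (1),
$$\sum_i(\theta_i-\theta_{i+1})^2\le K.$$

Put $m_0=\min\{m,z^{-2}\}$. If $2^i>m_0$, then $\theta_i\le K$, because either $\theta_i=0$ or $\theta_i^2\le z^2\|\phi\|^2$. By Cauchy–Schwarz, the square of the $j$th largest entry is at most $K\log(2+m_0/j)$. Hence
$$\|f_I\|_1^2\le Kk\sum_{j\le k}\log(2+m_0/j)\le Kk^2\log(2+m_0/k).\qquad∎$$

### H. Proof of Lemma 8

The objective is strictly convex and coercive. Taking entrywise absolute values does not increase it, so $F\ge0$. Part (a) is the first-order optimality condition.

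By (a), Lemma 1(c) applies to each $f_a$. Thus $\sum_{j\notin I}\|(FG)_j\|_1\le\kappa ksb$. Every $j\notin I$ with $F_j\ne0$ contributes at least one, which bounds the support. Part (a) also gives
$$\|Wf_a\|^2=f_a^TGf_a\le b\|(f_a)_I\|_1\le b\sqrt{T(k,m)}\,\|Wf_a\|.\qquad∎$$

### I. Proof of Lemma 9

Let $\nabla^2\varphi(x)=\sum_{x'\sim x}(\varphi(x')-\varphi(x))$. The buses of $B$ and their neighbors are interior buses, so
$$(8+z^2)\,G\varphi=z^2\varphi-2\nabla^2\varphi\quad\text{on }B. \tag{11}$$

*Step 1: a radial function.* Put $y=|x|^2+\ell^2$ and $\psi=1/y$. The identity
$$\psi(x+e_i)+\psi(x-e_i)=\frac{2(y+1)}{(y+1)^2-4x_i^2}$$
gives $\nabla^2\psi\ge-4/y^2+8|x|^2/(y+1)^3$. Outside $I$ we have $|x|^2\ge4y/5$. For large $\ell$, it follows that
$$\nabla^2\psi\ge-4\psi^2\ \text{ on }I,\qquad\nabla^2\psi\ge2\psi^2\ \text{ outside }I. \tag{12}$$

Let $t_0=1/(5\ell^2)>t_1>\dots>t_s=1/(\gamma\ell^2)$ be equally spaced, with gap $\tau$. For $\gamma\ge10$, we have $1/(10s\ell^2)\le\tau\le1/(5s\ell^2)$. Put $B_a=\{\psi>t_a\}$, so that $B_0=I$ and $B_s=B$.

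Put $\delta=t_s^{3/2}/2$. Since $\ell\ge s$, we have $\delta\le\tau$. From any $x\in B\setminus I$, a step toward the origin in a coordinate of largest modulus increases $\psi$ by at least $|x|/(\sqrt2y^2)\ge\delta$.

*Step 2: comparison functions.* Let $\chi$ be the convex function with $\chi(0)=0$ and $\chi'(\xi)=\min\{\xi_+,2\tau\}$. Define
$$\varphi_a=9\delta^{-2}\chi(\psi-t_a),$$
whose support is $B_a$. Fix $x\in B_a$ and put $\xi=\psi(x)-t_a$.

Convexity gives $\nabla^2\chi(\psi-t_a)\ge\chi'(\xi)\nabla^2\psi$. If $x\notin B_{a-1}$, then $\chi''=1$ on $(\xi,\xi+\delta)$, so the neighbor found in Step 1 adds $\delta^2/2$ to this bound. Moreover, $\chi(\xi)\le\chi'(\xi)\psi$ and $z^2\le t_s\le\psi$. By (11),
$$(8+z^2)\,G\varphi_a(x)\le9\delta^{-2}\chi'(\xi)\big(\psi^2-2\nabla^2\psi\big)-9\cdot\mathbf 1\{x\notin B_{a-1}\}.$$
On $I$, the right side is at most $K\tau/(\delta^2\ell^4)\le K\gamma^3/s=Ks^{-4/5}\le b$. Using (12) outside $I$, we conclude that
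$$G\varphi_a\le b\ \text{ on }I,\qquad G\varphi_a<0\ \text{ on }B_{a-1}\setminus I,\qquad G\varphi_a\le-1\ \text{ on }B_a\setminus B_{a-1}. \tag{13}$$

*Step 3: induction over the modes.* Take $\sigma_a=\eta^a$ with $\eta>0$. By Lemma 8(b), the entries of $F$ are bounded by a number $\Lambda$ independent of $\eta$. We show that $f_a\ge\varphi_a$ for all $a$ when $\eta$ is small.

By Lemma 1(d), it suffices to check $G\varphi_a\le Gf_a$ on $B_a$. On $I$ and on $B_a\setminus B_{a-1}$, this follows from (13) and Lemma 8(a). That settles $a=1$. For $a>1$ and $j\in B_{a-1}\setminus I$, the induction hypothesis gives
$$-(Gf_a)_j=\frac{\sigma_af_{a,j}}{\|\Sigma F_j\|}\le\frac{\eta\Lambda}{\varphi_{a-1,j}}.$$
There are finitely many such pairs $(a,j)$. By (13), one sufficiently small $\eta$ makes the right side at most $-(G\varphi_a)_j$ for all of them. Hence $f_s\ge\varphi_s>0$ on $B$. ∎

### J. Proof of Lemma 10

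*Step 1: parameters.* Put $s=\lfloor\tilde r^{1/5}\rfloor$ and $\ell=\lceil K_0(N/\log s)^{1/4}\rceil$. The constant $K_0$ is chosen in Step 4, and $\tilde r$ is then taken sufficiently large. We have
$$s\le\ell\le N^{1/4},\qquad z^2\ell^2\le\tilde r^{-1/2}\le s^{-2}.$$
Lemma 9 therefore applies. Take $b,\gamma,I,B,\Sigma,F$ from it, and let $k=|I|\in[\ell^2,16\ell^2]$.

Lemma 2 gives $T_k\ge ck^2$. By Lemma 4, it remains to treat
$$1/(\kappa\sqrt N)\le\lambda\le K/k.$$
By Lemma 8, the set $O=I\cup\operatorname{supp}F$ has at most $k(1+\kappa s^{1/4})\le N$ buses. By Lemmas 7 and 8, the positive semidefinite matrix $\Gamma=\lambda^2FGF^T$ satisfies
$$\operatorname{tr}\Gamma\le K\lambda^2sb^2k^2\log s\le Ks^{-1/2}\log s<1.$$

*Step 2: the instance.* Take $\Omega$ from Lemma 3 with $\nu=\lceil\kappa^2N\rceil$. This is allowed because $s\nu\le rN$. Let $U\in\mathbb R^{t\times s}$ have orthonormal columns, and let $u_0$ be a real unit vector orthogonal to them. Define
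$$E=(\mathrm{Id}-\Gamma)^{1/2}\Omega,\qquad R=E+\lambda FW^T,\qquad\bar L=U\Sigma E,\qquad L'=U\Sigma R.$$
The matrix $\bar L$ has the row space of $\Omega$. It therefore has the form $XW^T$ and satisfies (3). Since $\Omega WF^T=0$, the rows of $R$ are orthonormal.

Let $h=bU\mathbf 1+\sqrt{1-sb^2}\,u_0$, a unit vector. Choose $\alpha_j>0$, $j\in I$, so that the ratios $\alpha_j/w_j$ are distinct. Set
$$\bar C_j=\begin{cases}\alpha_jh+\lambda U\Sigma F_j,&j\in I,\\0,&j\notin I,\end{cases}\qquad C'=\bar C-\lambda U\Sigma F.$$
Every channel involving $I$ receives a nonzero $u_0$-component. Hence $(\bar L,\bar C)$ is an $(N,r,k)$-instance. The pair $(L',C')$ is feasible in (2).

*Step 3: optimality within $\mathcal U$.* The matrix $Q=UR$ is a subgradient of the nuclear norm at $L'$, and
$$QW_j=UEW_j+\lambda U(FG)_j.$$
There are three cases.

- For $j\in I$, we have $C'_j=\alpha_jh$ and $QW_j=\lambda Ph$.
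- For $j\notin I$ within distance one of $O$, we have $EW_j=0$. By Lemma 8(a), $QW_j/\lambda$ is a subgradient of the norm at $C'_j=-\lambda U\Sigma F_j$.
- For all other $j$, we have $C'_j=0$ and $(FG)_j=0$. Also $\|QW_j\|\le\nu^{-1/2}\le\lambda$.

In each case, $QW_j=\lambda PH_j$ for a subgradient $H_j$ of the norm at $C'_j$. A feasible pair with $PL=L$ has the form $(L'+DW^T,\ C'-D)$ with $PD=D$. By convexity, $(L',C')$ minimizes the objective among these pairs.

*Step 4: descent outside $\mathcal U$.* With $\psi$ and $t_s$ as in Appendix I, put
$$f=\min\left\{1,\ \frac{(\log(\psi/t_s))_+}{\log(\gamma/5)}\right\}.$$
This vector equals one on $I$ and is supported on $B$. Across a line at $x$, the function $\log\psi$ changes by at most $K\sqrt{\psi(x)}$. Since $\sum_{x\in B}\psi(x)\le K\log\gamma$,
$$\|Wf\|^2\le K/\log\gamma+Kz^2\gamma\ell^2\le K/\log s,$$
where $K$ does not depend on $K_0$.

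Take $D=\theta u_0f^T$ with $\theta\downarrow0$. The nuclear norm increases by at most $\theta\|Wf\|$. For $j\in B\setminus I$, the column $C'_j$ is orthogonal to $u_0$, and it is nonzero by Lemma 9. Its norm therefore changes by $O(\theta^2)$. On $I$, the penalty decreases by $\theta\lambda k\sqrt{1-sb^2}+O(\theta^2)$. For a sufficiently large $K_0$,
$$\lambda k\sqrt{1-sb^2}\ge\frac{K_0^2}{2\kappa\sqrt{\log s}}>\|Wf\|.$$
The objective strictly decreases for small $\theta$. By Step 3, no solution of (2) satisfies $PL=L$. ∎

### K. Proof of Theorem 3

(a) Let $I$ be a set of $k$ buses containing the support of a nonnegative vector that attains $T_k$. Let $f$ minimize (5) with $s=b=\sigma_1=1$. Lemma 8 gives $\|Gf\|_\infty\le1$ and $|\operatorname{supp}f|\le(1+\kappa)k$.

Optimizing along the ray through $f$ shows that the minimum of (5) is $-\|Wf\|^2/2$. A multiple of the extremal vector has value $-T_k/2$. Hence $\|Wf\|^2\ge T_k\ge N$, and $v=Wf/\|Wf\|$ satisfies $\|W^Tv\|_\infty\le N^{-1/2}$.

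Take $\Omega$ from Lemma 3 with $O=\operatorname{supp}f$, $s=r$ and $\nu=N$. For orthonormal $u_0,\dots,u_r$, put
$$M=[u_1\cdots u_r]\,\Omega+u_0f^TW^T.$$
One explanation takes the first term as the data and $u_0f^T$ as the attack. The other takes $M$ itself as the data. In the second explanation, $v^T$ and the rows of $\Omega$ form an orthonormal basis of the row space. For each $j$, at least one of $\Omega W_j$ and $v^TW_j$ vanishes. Thus $\epsilon\le N^{-1/2}$ in both explanations. Lemma 2 gives the planar bound.

(b) Suppose two explanations have different column spaces. After exchanging them if necessary, some $x$ satisfies $x^\dagger\bar L^{(1)}=0\ne x^\dagger\bar L^{(2)}$. Then $x^\dagger\bar L^{(2)}=(Wf)^T$ for a vector $f$ with at most $2k$ nonzero entries. The bound on $\epsilon$ gives $\|Gf\|_\infty\le N^{-1/2}\|Wf\|$. Hence
$$\|Wf\|^2\le\|f\|_1\|Gf\|_\infty\le\sqrt{T_{2k}/N}\,\|Wf\|^2,$$
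which contradicts $T_{2k}<N$. ∎
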